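# Polynomial and exponential bounds for the active set algorithms of convex regression

Claude

*Autonomous unpublished manuscript*

MSC: 90C20, 90C60, 62G08

**Abstract**

The univariate convex least squares fit is usually computed by a primal active set algorithm (Lawson–Hanson, support reduction) or by a dual one (Goldfarb–Idnani). We bound the worst-case number of iterations of both, for $n$ equally weighted observations. Let $\Lambda$ be the range of the design divided by its smallest spacing, and let the most violated index enter at each iteration. For all data, the primal algorithm stops within $16kn\Lambda^2$ iterations, where $k$ is the number of knots of the fit, and the dual one within $6n^3\Lambda^2$. Hence both are polynomial on equally spaced designs.

On general designs neither is polynomial: from its usual starting point, each can take $2^{\Omega(n)}$ iterations on an open set of data. There are also designs on which every fixed rescaling of the violations, chosen independently of the data, leads to $2^{\Omega(n^{1/3})}$ iterations for some data. Even on equally spaced designs, the primal algorithm can take $n^{\Omega(1)}$ iterations to find a fit with $O(\log n)$ knots. The upper bounds follow from a bound for all strictly convex nonnegative least squares problems. The exponential lower bound carries over to Wolfe's nearest point algorithm with the linear optimization rule.

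**Keywords:** convex regression, active set algorithm, support reduction, nonnegative least squares, worst-case complexity.

**Introduction.** Fix design points $x_1<\dots<x_n$ and put $I=\{2,\dots,n-1\}$. The change of slope of $z\in\mathbb R^n$ at $t\in I$ is

$$(Dz)_t=\frac{z_{t+1}-z_t}{x_{t+1}-x_t}-\frac{z_t-z_{t-1}}{x_t-x_{t-1}}.$$

We call $z$ convex if $Dz\geqslant0$, and we call $t$ a knot of $z$ if $(Dz)_t\ne0$. The convex regression of $y\in\mathbb R^n$, which goes back to Hildreth [1], is the solution of

$$\sum_{i=1}^n(z_i-y_i)^2\to\min,\qquad Dz\geqslant0. \tag{1}$$

The *spread* of the design is $\Lambda=(x_n-x_1)/\min_i(x_{i+1}-x_i)$. It equals $n-1$ for equally spaced points.

For isotonic regression, active set algorithms with at most $n$ steps are classical [2]. Two such algorithms are standard for (1). The primal one starts from the linear fit and inserts knots. It is the method of Lawson and Hanson [3], known in statistics as support reduction [4]. The dual one starts from $y$ and removes knots, and is the method of Goldfarb and Idnani [5]. Related algorithms are given in [6, 7]. These methods sometimes undo earlier steps, so the usual proof of termination gives only an exponential bound.

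Gudkov, Mironov, Sidorov and Tyshkevich [8] sought a polynomial active set algorithm for equally spaced points, and proposed a dual algorithm that never undoes a step. Section 1 shows by an example that its output need not be optimal. This leads to the question studied here: how many iterations do the exact algorithms need?

For equally spaced points, (1) can be solved in strongly polynomial time by other means [9]. Polynomial pivoting algorithms are known for special classes of matrices [10, 11]. The general bounds of [12, 13] depend on the data or on the required accuracy. Exponential examples are known for complementary pivoting [14, 15] and for the Lasso path [16]. De Loera, Haddock and Rademacher [17] gave one for Wolfe's algorithm [18] with the minimum norm insertion rule. These constructions choose the matrix freely, whereas in (1) only $x$ and $y$ can be chosen. We know of no earlier superpolynomial lower bound for the algorithms of [3–5] on problem (1).

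We prove that, when the most violated index enters, both algorithms are polynomial in $n$ and $\Lambda$, uniformly in $y$ (Theorem 1). Neither is polynomial in $n$ alone, however the violations are rescaled in advance (Theorem 2).

The upper bound starts from the usual one-step estimate for greedy methods [19]. Zhang [20] removed the dependence on accuracy for orthogonal matching pursuit by sorting the optimal coefficients. We combine his idea with Hardy's inequality. The lower bound uses the classical checkerboard signs of inverse spline Gram matrices [21]. A perturbation of a spline fit changes sign at each knot, so inserting or removing one knot reverses its effect on all later knots. We use this to make the algorithms run through a Fibonacci counter.

## 1. The active set algorithms for convex regression

**Preliminary analysis.** The matrix $M=DD^\top$ is positive definite. A vector $z$ solves (1) if and only if, for some $\mu\in\mathbb R^I$,

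$$z=y+D^\top\mu,\qquad \beta:=Dz=Dy+M\mu\geqslant0,\qquad \mu\geqslant0,\qquad \beta^\top\mu=0. \tag{2}$$

The algorithm of [8] turns all violated constraints into equalities, refits, and repeats until the fit is convex. Take $x_i=i$ and $y=(0,0,-7,-9,-12)$, so that $Dy=(-7,5,-1)$. One step gives $\mu=(41/35,0,-1/35)$ and $\beta=(0,3/7,0)$. The algorithm stops there, with squared error $286/35$. The solution of (2) is $\mu=(7/6,0,0)$, $\beta=(0,1/3,1/6)$, with the smaller error $49/6$. Thus a violated constraint may have to be released later.

Conditions (2) are the optimality conditions of a problem

$$f(u)=\tfrac12u^\top Qu-c^\top u\to\min,\qquad u\geqslant0, \tag{3}$$

with gradient $g=Qu-c$, in two ways:

- *primal:* $Q=M^{-1}$, $c=M^{-1}Dy$ and $(u,g)=(\beta,\mu)$;
- *dual:* $Q=M$, $c=-Dy$ and $(u,g)=(\mu,\beta)$.

In both cases the linear map $y\mapsto c$ is onto.

For $F\subset I$, let $u^F$ minimize $f$ over the vectors that vanish outside $F$, without sign constraints. Throughout, $K=F$ in the primal case and $K=I\setminus F$ in the dual case. Then $u^F$ corresponds to the least squares fit of $y$ from the space of linear splines

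$$S_K=\{z:(Dz)_t=0\text{ for }t\notin K\}.$$

We call the elements of $K\cup\{1,n\}$ *nodes*, and the intervals between consecutive nodes *gaps*. The hat functions of the nodes form a basis of $S_K$. Their Gram matrix $G$ is tridiagonal. Its eigenvalues are at least $1$, because $\|z\|^2$ includes the squares of the nodal values. The off-diagonal entry belonging to a gap is

$$\gamma=\sum_i\theta_i(1-\theta_i),$$

where $\theta_i\in(0,1)$ are the relative positions of the design points inside the gap. If $r=D^\top\nu$, then

$$\nu_t=\sum_{i>t}(x_i-x_t)r_i. \tag{4}$$

Consequently $u^F$ and its gradient can be found in $O(n)$ arithmetic operations.

**The primal and dual algorithms.** Both algorithms apply the following procedure to (3). The positive numbers $w_t$ are fixed scale factors. The standard rule has $w_t=1$, and $w_t=\sqrt{Q_{tt}}$ is a common normalization.

THE ACTIVE SET ALGORITHM

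**begin**

- set $F=\varnothing$ and $u=0$;
- **while** some $g_t(u)<0$ **do**
  - choose $t$ maximizing $-g_t(u)/w_t$ and add it to $F$;
  - **while** $u^F_s\leqslant0$ for some $s\in F$ **do**
    - move $u$ along the segment to $u^F$ as far as $u\geqslant0$ permits;
    - delete from $F$ one or more indices $s$ with $u_s=0$ and $u^F_s\leqslant0$;
  - set $u=u^F$;
- return $u$;

**end**

An *iteration* is one pass of the outer loop. It ends with $u=u^F$ and $u_s>0$ for all $s\in F$. There are no more deletions than insertions, so $T\geqslant1$ iterations for (1) cost $O(nT)$ operations. All results below hold however ties are broken.

## 2. The complexity analysis of the active set algorithms

**Lemmas.** The first lemma holds for every positive definite $Q$, and is the only one needed for the upper bound. We write $\mathbf 1_t$ for a coordinate vector.

LEMMA 1. *Throughout an iteration with entering index $t$, we have $g_s(u)=0$ for $s\in F\setminus\{t\}$, and $t$ is not deleted. The iteration decreases $f$ by at least $g_t^2/(2Q_{tt})$, where $g_t$ is taken at its start.*

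*Proof.* Suppose that the restriction of $g(u)$ to $F$ is $-\eta\mathbf 1_t$ with $\eta\geqslant0$, as it is at the start. Then, on $F$,

$$u^F-u=\eta\,Q_{FF}^{-1}\mathbf 1_t. \tag{5}$$

A move towards $u^F$ preserves this form of the gradient and replaces $\eta$ by some $\eta'\in[0,\eta]$. A deletion also preserves it. By (5), $u_t$ increases whenever $\eta$ decreases. Hence $u^F_t>0$ at every stage, and $t$ is not deleted.

The move decreases $f$ by

$$\tfrac12(\eta^2-\eta'^2)(Q_{FF}^{-1})_{tt}\geqslant\frac{\eta^2-\eta'^2}{2Q_{tt}}.$$

Summing over the moves, the last of which ends with $\eta'=0$, proves the claim. □

Define

$$\xi_s(F)=\begin{cases}u^F_s,&s\in F,\\-g_s(u^F),&s\notin F.\end{cases}$$

Between iterations, $\xi_s>0$ for all $s\in F$. An index $s\notin F$ is violated exactly when $\xi_s>0$. Formula (5), which holds for either sign of $\eta$, shows that the sign of $\xi_s(F)$ does not change when $s$ itself is added to or removed from $F$.

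Now fix one of the two algorithms and an integer $m\geqslant6$. A *layout* is a partition of $I$ into a set $P$ of *supports*, a set $\Sigma=\{s_1<\dots<s_m\}$ of *switches*, and a remainder $N$, with the following properties.

- **(L1)** The neighbours of $s_j$ in $P\cup\Sigma$ are supports $L_j<s_j<R_j$, whose design points lie at the same distance $\ell_j$ from $x_{s_j}$. Moreover, $L_1=\min P$ and $R_m=\max P$.
- **(L2)** The interval between any two consecutive elements of $P\cup\Sigma$ has a design point in its middle half.
- **(L3)** There are one, two or three supports between $s_j$ and $s_{j+1}$. In the primal case this number is even for $j=1,2$ and odd for $j\geqslant3$. In the dual case the parities are reversed.

Let $b\geqslant5$ bound the number of design points in each closed interval between consecutive elements of $P\cup\{1,n\}$.

Put $(B,B')=(P,N)$ in the primal case and $(B,B')=(N,P)$ in the dual case. We call $F$ *regular* if $B\subset F\subset B\cup\Sigma$. In both cases this means $P\subset K\subset P\cup\Sigma$.

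We also fix an index $p_0\in B'$ with $s_4<p_0<L_5$. In the primal case take any index between $s_4$ and $R_4$, and in the dual case take $p_0=R_4$.

To treat both algorithms together, we associate with any $u'\in\mathbb R^I$ the vectors $\nu$ and $r=D^\top\nu$ given by

$$(Dr,\nu)=(u',Qu')\ \ \text{(primal)},\qquad(\nu,Dr)=(u',Qu')\ \ \text{(dual)}. \tag{6}$$

For $p\notin F$, let $\xi^p_s(F)$ be the value of $\xi_s(F)$ when $c=Q\mathbf 1_p$. It measures the effect at $s$ of leaving $p$ out of $F$.

LEMMA 2. *Let $p\notin F$, and let $F$ or $F\cup\{p\}$ be regular. Let $s\ne p$ be a switch, and let $e$ be the number of elements of $K$ strictly between $p$ and $s$. Then $\xi^p_s(F)$ is nonzero. Its sign is $(-1)^e$ in the primal case and $-(-1)^e$ in the dual case.*

*Proof.* Apply (6) to $u'=u^F-\mathbf 1_p$. In both cases $\nu$ vanishes on $K\setminus\{p\}$ and $r\in S_{K\cup\{p\}}$. Therefore $\langle r,\psi\rangle=\nu_p(D\psi)_p$ for every $\psi\in S_{K\cup\{p\}}$.

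Let $G$ be the Gram matrix of this space. Let $d_p$ be the vector that computes $(D\psi)_p$ from the nodal values of $\psi$. It has three nonzero entries, with signs $+,-,+$. The nodal values of $r$ are

$$\nu_pG^{-1}d_p. \tag{7}$$

Here $\nu_p<0$. Indeed, $\nu_p=-1$ in the dual case, while in the primal case $(Dr)_p=-1$ and so $\|r\|^2=-\nu_p$.

Changing the signs of alternate rows and columns turns $G$ into a positive definite matrix with nonpositive off-diagonal entries. Hence $(-1)^{i+i'}(G^{-1})_{ii'}\geqslant0$, where the nodes are numbered consecutively. The inequality is strict if every gap between the two nodes contains a design point.

We may assume $s\in K$, since this affects neither $e$ nor the sign of $\xi^p_s$. Then

$$(Dr)_s=\nu_p\,d_s^\top G^{-1}d_p.$$

All nonzero terms of $d_s^\top G^{-1}d_p$ have sign $(-1)^{e+1}$. At least one term is nonzero: by (L2), every gap between $p$ and $s$ contains a design point, except possibly the gap adjacent to $p$. Finally, $\xi^p_s=(Dr)_s$ in the primal case and $\xi^p_s=-(Dr)_s$ in the dual case. □

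Lemma 2 and (L3) give the following rule. For regular $F$, $j\geqslant3$ and $p<s_j$,

$$\xi^p_{s_{j+1}}(F)\text{ and }\xi^p_{s_j}(F)\text{ have the same sign}\iff s_j\in F. \tag{8}$$

Let $F$ be regular and $L\in P$. We say that $r=D^\top\nu$ is *free beyond $L$* if, for all $t\geqslant L$, we have $\nu_t=0$ when $t\in K$ and $(Dr)_t=0$ when $t\notin K$. The next lemma shows that the single number $r_L$ then determines $r$ to the right of $L$.

LEMMA 3. *Let $r$ be free beyond $L$. For consecutive nodes $L\leqslant\alpha<\alpha'$ we have $r_{\alpha'}=-\rho r_\alpha$, where $\rho\geqslant0$ does not depend on $r$. If $\alpha'\leqslant R_m$, then $1/(11b)\leqslant\rho\leqslant b$. For every switch $s_j>L$,*

$$(Dr)_{s_j}=\vartheta\,r_{L_j}/\ell_j\quad\text{if }s_j\in K,\qquad-\nu_{s_j}=\vartheta\,\ell_jr_{L_j}\quad\text{if }s_j\notin K,$$

*where $\vartheta\in[1/6,\,4b^2]$ does not depend on $r$.*

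*Proof.* The vector $r$ is orthogonal to every element of $S_K$ that vanishes up to $L$. Let $\chi\in S_K$ have least norm among the splines that vanish up to $\alpha$ and equal $1$ at $\alpha'$.

The difference $r-r_{\alpha'}\chi$ vanishes at $\alpha'$ and is orthogonal to the hat functions of all later nodes. Hence it vanishes from $\alpha'$ on. It follows that

$$0=\langle r,\chi\rangle=\gamma r_\alpha+\|\chi\|^2r_{\alpha'},\qquad\rho=\gamma/\|\chi\|^2. \tag{9}$$

Comparison with the hat function gives $1\leqslant\|\chi\|^2\leqslant2b$. If $\alpha'\leqslant R_m$, then $3/16\leqslant\gamma\leqslant b/4$ by (L1) and (L2). This proves the bounds on $\rho$.

Write $s=s_j$. If $s\in K$, then $(Dr)_s=(1+2\rho+\rho\rho')r_{L_j}/\ell_j$, where $\rho,\rho'$ belong to the two gaps adjacent to $s$. Thus $1\leq\vartheta\leqslant4b^2$.

Suppose $s\notin K$. Then $\langle r,\psi\rangle=\nu_s(D\psi)_s$ for all $\psi\in S_{K\cup\{s\}}$ that vanish up to $L_j$. Taking for $\psi$ the hat function of $s$ gives

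$$-\nu_s=\tfrac12\ell_j\langle r,\psi\rangle,\qquad|\nu_s|\leqslant b^2\ell_j|r_{L_j}|. \tag{10}$$

For the lower bound, assume $r_{L_j}\ne0$. Let $r'$ agree with $r$ up to $L_j$, and continue it with least norm as a spline with knots in $K\cup\{s\}$. Take $\psi=r'-r$. Then $\langle r',\psi\rangle=0$ and $(D\psi)_s=(Dr')_s$, so

$$-\nu_s(Dr')_s=\|\psi\|^2\geqslant\tfrac16\ell_j^2(Dr')_s^2.$$

The case already treated gives $(Dr')_s/r_{L_j}\geqslant1/\ell_j$. Hence $\vartheta\geqslant1/6$. □

We call a layout *ordered* for the scale factors $w$ if

$$|\xi^p_{s_j}(F)|/w_{s_j}>|\xi^p_{s_i}(F)|/w_{s_i}$$

whenever $F$ is regular, $p\in\Sigma\cup\{p_0\}$, $p\leqslant s_i<s_j$, and $p,s_i,s_j\notin F$.

LEMMA 4. *A layout is ordered in each of the following cases.*

*(a) Put $\lambda_j=\ell_j$ in the primal case and $\lambda_j=1/\ell_j$ in the dual case. For all $j<m$,*

$$\lambda_{j+1}/w_{s_{j+1}}\geqslant(11b)^6\lambda_j/w_{s_j}.$$

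*(b) The algorithm is primal, $x_i=i$, $w_t=1$, and $\ell_j=q^j$ with $q=10^6$. Moreover, $P$ consists of the $L_j$ and $R_j$, with $L_{j+1}-R_j=\ell_j$ for $j=1,2$ and $L_{j+1}=R_j$ for $j\geqslant3$.*

*Proof.* Let $r$ be as in the proof of Lemma 2. It is free beyond every support to the right of $p$. If $p=s_i$, then (7) and the signs of $G^{-1}$ give

$$|r_{R_i}|\geqslant\frac{|\nu_p|\,(G^{-1})_{R_iR_i}}{\ell_i}\geqslant\frac{|\nu_p|}{\ell_iG_{R_iR_i}}. \tag{11}$$

In the primal case $|\xi_p^p|=|\nu_p|$. In the dual case $|\nu_p|=1$ and $|\xi^p_p|=d_p^\top G^{-1}d_p\leqslant6/\ell_i^2$.

(a) At most four gaps separate $L_l$ from $L_{l+1}$. Use Lemma 3 if $p<s_i$. If $p=s_i$, first apply (11) with $G_{R_iR_i}\leqslant2b$. In both cases

$$|r_{L_j}|\geqslant(11b)^{-4(j-i)}\frac{|\xi^p_{s_i}|}{4b^2\lambda_i}.$$

Also $|\xi^p_{s_j}|\geqslant\lambda_j|r_{L_j}|/6$. The ratio of the two scaled quantities is therefore at least $(11b)^{2(j-i)}/(24b^2)>1$.

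(b) Consider a gap of length $h\geqslant2$ followed by one of length $h'$. Then

$$\gamma=\frac{h^2-1}{6h}\geqslant\frac h8,\qquad2\gamma\leqslant\sum_{l=1}^h(l/h)^2\leqslant\|\chi\|^2\leqslant h+h'.$$

By (9), $h/(8(h+h'))\leqslant\rho\leqslant1/2$.

At most three gaps separate $L_l$ from $L_{l+1}$. The last has $h'\leqslant2qh$, and the others have $h'\leqslant h$. Hence, for $L_l>p$,

$$|r_{L_{l+1}}|\geqslant|r_{L_l}|/(10^4q).$$

If also $s_l\notin F$, then (10) gives $|\xi^p_{s_l}|=\frac14(1-\rho)\ell_l^2|r_{L_l}|$.

If $p=s_i$, then (11), the bound $G_{R_iR_i}\leqslant h+h'$ and the bounds on $\rho$ give $|r_{L_{i+1}}|\geqslant|\xi^p_p|/(48q\ell_i^2)$. Thus, for $p\leqslant s_i$,

$$|r_{L_j}|\geqslant(10^4q)^{-(j-i)}\frac{|\xi^p_{s_i}|}{\ell_i^2},\qquad|\xi^p_{s_j}|\geqslant\frac{100^{\,j-i}}8|\xi^p_{s_i}|.\qquad\square$$

We now choose the data. For a small $\tau>0$, put $c=Qa-o$, where

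$$a_t=\begin{cases}1,&t\in B,\\ \tau,&t\in\{s_1,s_2,s_3\},\\ \pm\tau^2,&t=p_0,\\0,&\text{otherwise},\end{cases}\qquad o^0_t=\begin{cases}\tau^{-1},&t\in B',\\ \varepsilon_j:=\tau^{m+3-j},&t=s_j,\ j\geqslant5,\\0,&\text{otherwise},\end{cases} \tag{12}$$

and $o$ is any vector with $\|o-o^0\|_\infty<\tau^m$. The corresponding $y$ form a nonempty open set.

The sign of $a_{p_0}$ is chosen so that $a_{p_0}\xi^{p_0}_{s_5}(F)<0$. By Lemma 2, the same choice works for all regular $F$. Linearity gives, for $F\cap B'=\varnothing$ and $s\notin B'$,

$$\xi_s(F)=a_s\,[s\in F]+\sum_{p\notin F}a_p\,\xi^p_s(F)+O(\tau^3), \tag{13}$$

where $[\cdot]$ is an indicator. There are finitely many sets $F$, so this and the following estimates are uniform in $F$.

LEMMA 5. *Use the data (12) with $\tau$ sufficiently small, and let $j\geqslant5$. Suppose that an iteration starts with $s_j,\dots,s_m\in F$, that its entering index is less than $L_j$, and that $F$ stays regular. Then these switches can be deleted only in the order $s_m,s_{m-1},\dots$.*

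*Proof.* Suppose that at some moment the switches of $F$ from $s_j$ on are exactly $s_j,\dots,s_l$. It suffices to show that $u_{s_i}>0$ for $j\leqslant i<l$.

Apply (6) to $u'=u-a$, so that $Qu'=g-o$. By Lemma 1, for $t\geqslant L_j$,

$$(Qu')_t=-o_t\quad(t\in F),\qquad u'_t=0\quad(t\notin F). \tag{14}$$

For $o=0$ these equations say that $r$ is free beyond $L_j$. Put $v=r_{L_j}$ in the primal case and $v=-r_{L_j}$ in the dual case.

Given $v$, equations (14) form a square linear system for $(r_i)_{i>L_j}$, by (4). It is nonsingular by Lemma 3. Hence $u_{s_j},\dots,u_{s_l}$ are affine functions of $v$.

By (L3), an even number of gaps separates $L_i$ from $L_{i+1}$ whenever $i\geqslant3$ and $s_i\in F$. Lemma 3 therefore shows that all these functions have positive slopes. Let $v^*$ be the zero of $u_{s_l}$. The current point is nonnegative, so it has $v\geqslant v^*$.

At $v=v^*$, the solution of (14) also solves the system for $F\setminus\{s_l\}$. All right-hand sides of that system are $O(\tau\varepsilon_l)$. Thus, at $v^*$,

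$$u_{s_i}=\alpha_iv^*+O(\tau\varepsilon_l)\quad(j\leqslant i<l),\qquad0=-g_{s_l}=\alpha_lv^*-\varepsilon_l+O(\tau\varepsilon_l).$$

The coefficients $\alpha_j,\dots,\alpha_l$ do not depend on $\tau$, and they are positive by Lemma 3 and the same parity count. Therefore $v^*=(1+O(\tau))\varepsilon_l/\alpha_l$. For $j\leqslant i<l$, it follows that $u_{s_i}$ is positive at $v^*$, and hence for all $v\geqslant v^*$. □

Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1$, $\mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers.

LEMMA 6. *For an ordered layout and the data (12) with $\tau$ sufficiently small, the algorithm makes at least $\mathrm{Fib}_{m-3}$ iterations. The solution of (3) vanishes on $B'$.*

*Proof.* If $F\cap B'=\varnothing$, then $g_t(u^F)=\tau^{-1}+O(1)>0$ for $t\in B'$. So no index of $B'$ ever enters.

Call $F$ *complete* if it contains $B\cup\{s_1,s_2,s_3\}$. Replacing $a_{p_0}$ by zero and $o$ by $o^0$ changes $c$ by $O(\tau^2)$ and makes $a$ the solution of (3). The solution is a Lipschitz function of $c$, so the final $F$ is complete. By (13), a complete $F$ stays complete.

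Consider the first iteration that ends with a complete set. Let $t$ be its entering index and $F^-$ the set at its start. Then $t$ is the only element of $B\cup\{s_1,s_2,s_3\}$ missing from $F^-$.

*Step 1: $t\in\{s_1,s_2,s_3\}$.* Suppose that $t\in B$. By (13),

$$\xi_{s_i}(F^-)=\xi^t_{s_i}(F^-)+O(\tau),\qquad i=1,2,3.$$

The index $t$ lies outside at least one of the intervals $(s_1,s_2)$ and $(s_2,s_3)$. Both ends of that interval belong to $F^-$. By Lemma 2 and (L3), the values of $\xi^t$ at these ends have opposite signs. This contradicts the positivity of $u$ on $F^-$.

*Step 2: the iteration ends with $s_5,\dots,s_m\notin F$.* By Step 1, $F^-$ is regular. For $s\in\{t,s_4,\dots,s_m\}$, formula (13) gives

$$\xi_s(F^-)=\tau\xi^t_s(F^-)+O(\tau^2).$$

The layout is ordered and $t$ was chosen, so none of $s_4,\dots,s_m$ is violated. Hence, for $j\geqslant4$, we have $s_j\in F^-$ exactly when $\xi^t_{s_j}(F^-)>0$. Whichever sign occurs at $s_j$, rule (8) now gives a positive sign at $s_{j+1}$. Therefore $s_5,\dots,s_m\in F^-$.

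For a complete $F$, however, (13) becomes

$$\xi_{s_j}(F)=a_{p_0}\xi^{p_0}_{s_j}(F)+O(\tau^3),\qquad j\geqslant4. \tag{15}$$

This is negative for $j=5$. So $s_5$ is deleted during the iteration and never returns. By Lemma 5, $s_6,\dots,s_m$ are deleted as well.

*Step 3: the counter.* From now on $F$ is complete. Encode it by the word $\sigma_6\dots\sigma_m$, where $\sigma_j=[s_j\in F]$. By (8) and (15), for $j\geqslant6$,

$$\xi_{s_j}(F)>0\iff\text{an even number of zeros precedes position }j. \tag{16}$$

Otherwise $\xi_{s_j}(F)$ is negative. Call a word *feasible* if each of its ones is preceded by an even number of zeros. The word is feasible between iterations, and by Step 2 it starts as $0\dots0$.

The sign of $\xi_{s_4}(F)$ is the same for all complete $F$, by Lemma 2. Thus $s_4$ is never deleted from now on. If it enters, no deletion occurs and the word is unchanged.

In any other iteration, the ordering forces the last violated switch $s_i$ to enter. By (16), position $i+1$, if it exists, holds a zero. All later positions hold ones, since the first further zero would be violated.

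During this iteration, the signs (16) before position $i$ are unchanged, so no switch there is deleted. If $i+2\leqslant m$, the sign at position $i+2$ becomes negative, so $s_{i+2}$ is deleted. By Lemma 5, so are all later switches. The word therefore changes as follows:

$$\sigma_6\dots\sigma_{i-1}\,0\,0\,1\dots1\ \longrightarrow\ \sigma_6\dots\sigma_{i-1}\,1\,0\,0\dots0.$$

This is the next feasible word in lexicographic order, because any larger feasible word first differs from the current one at a violated position. The algorithm cannot stop before the word $1\dots1$, so it visits every feasible word.

A feasible word of length $l\geqslant2$ is $1$ or $00$ followed by a feasible word. There is one feasible word of length zero, and there are two of length one. Hence there are $\mathrm{Fib}_{l+2}$ of length $l$. Take $l=m-5$ and count the iteration of Step 2. □

**Upper and lower bounds.** We first bound the number of iterations without reference to the data.

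THEOREM 1. *Let $Q$ be any positive definite matrix. Put $\tilde Q_{st}=Q_{st}/(w_sw_t)$ and*

$$\kappa=\frac{\max_t\tilde Q_{tt}}{\lambda_{\min}(\tilde Q)}.$$

*For every $c$, the algorithm solves (3) in at most $16\kappa k^*$ iterations, where $k^*$ is the number of positive coordinates of the solution.*

*In particular, consider (1) with $w_t=1$ for all $t$, or with $w_t=\sqrt{Q_{tt}}$ for all $t$. If the solution has $k$ knots, the primal algorithm makes at most $16kn\Lambda^2$ iterations. The dual algorithm makes at most $6n^3\Lambda^2$ iterations.*

*Proof.* After rescaling the variables, we may assume that $w_t=1$ and $Q=\tilde Q$. Write $\lambda=\lambda_{\min}(Q)$, and let $u^*$ be the solution.

At the start of an iteration, let $A$ be the set of indices outside $F$ at which $u^*$ is positive. Put $\eta=\max_t(-g_t)$ and $\delta=2(f(u)-f(u^*))/\lambda$. Strong convexity gives

$$\sum_{t\in A}(u^*_t)^2\leqslant\|u-u^*\|^2\leqslant\delta. \tag{17}$$

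Since $g$ vanishes on $F$ and $u$ vanishes outside $F$, convexity gives

$$\tfrac12\lambda\delta\leqslant g^\top(u-u^*)\leqslant\eta\sum_{t\in A}u^*_t. \tag{18}$$

List the positive coordinates of $u^*$ in increasing order. Starting from zero, lay out consecutive intervals of lengths $(u^*_t)^2$. Let $\phi$ equal $1/u^*_t$ on the interval of $t$, and zero after the last interval. Then $\phi$ is nonincreasing and

$$\int_0^\infty\phi^2=k^*.$$

Its running mean $\Phi(x)=x^{-1}\int_0^x\phi$ is also nonincreasing.

The sum in (18) is the integral of $\phi$ over a set of measure at most $\delta$, by (17). It is therefore at most $\delta\Phi(\delta)$, so $\eta\geqslant\lambda/(2\Phi(\delta))$.

Let $\delta'$ be the value of $\delta$ after the iteration. Lemma 1 gives $\delta-\delta'\geqslant\eta^2/(\lambda\max_tQ_{tt})$, and hence

$$1\leqslant4\kappa(\delta-\delta')\Phi(\delta)^2\leqslant4\kappa\int_{\delta'}^{\delta}\Phi^2.$$

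Sum over the iterations and apply Hardy's inequality $\int_0^\infty\Phi^2\leqslant4\int_0^\infty\phi^2$ [22]. This gives the bound $16\kappa k^*$.

For (1), both choices of $w$ satisfy $\kappa\leqslant\|Q^{-1}\|\max_tQ_{tt}$. Let $h$ be the smallest spacing and $R=x_n-x_1$. The absolute row and column sums of $D$ are at most $4/h$, so $\|M\|\leqslant16/h^2$. Also $M_{tt}\leqslant6/h^2$.

The vector $z_i=|x_i-x_t|/2-R/4$ satisfies $Dz=\mathbf 1_t$. Therefore

$$(M^{-1})_{tt}=\min_{Dz=\mathbf 1_t}\|z\|^2\leqslant\frac{nR^2}{16},\qquad\|M^{-1}\|\leqslant\frac{n^2R^2}{16}.$$

In the primal case $\kappa\leqslant n\Lambda^2$ and $k^*=k$. In the dual case $\kappa\leqslant\frac38n^2\Lambda^2$ and $k^*\leqslant n$. □

THEOREM 2. *There is an absolute constant $C$ such that, for every $m\geqslant6$, each of the following settings has a nonempty open set of data $y$ on which the algorithm, started from $F=\varnothing$, makes at least $\mathrm{Fib}_{m-3}$ iterations.*

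*(a) Either algorithm with $w_t=1$, on a suitable design with $n\leqslant6m$ and $\Lambda\leqslant C^m$.*

*(b) Either algorithm with arbitrary fixed $w_t>0$, on a design with $n\leqslant5m^3$ that depends only on $m$.*

*(c) The primal algorithm with $w_t=1$, on the design $x_i=i$ for a suitable $n\leqslant C^m$. Here the solution has at most $2m+3$ knots.*

*Proof.* By Lemma 6, it suffices to construct an ordered layout in each setting.

(a) Put $q=55^6$. Take $\ell_j=q^j$ in the primal case and $\ell_j=q^{-j}$ in the dual case. Cell $j$ consists of five points with spacing $\ell_j/2$. Its ends are supports and its centre is the switch $s_j$.

Where (L3) requires an odd number of supports, let cells $j$ and $j+1$ share an end. Otherwise join them by an interval of length $\ell_j$, and include its midpoint in $N$. Add one outer point on each side, at distances $\ell_1$ and $\ell_m$.

Then $b=5$, so Lemma 4(a) applies. We have $n=4m+7$ in the primal case and $n=6m-3$ in the dual case. The spread is $O(q^m)$.

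(b) Put $n=4m^3+4m^2+1$ and $q=(11n)^6$. Take all multiples of $1/4$ in $[1/2,\,m^2+1/2]$, together with the points

$$i\pm q^{-l},\quad i\pm q^{-l}/2\qquad(1\leqslant i\leqslant m^2,\ 1\leqslant l\leqslant m).$$

Let $w$ be given. Every sequence of $m^2$ numbers has a monotone subsequence of length $m$ [23]. Choose as switches $m$ of the integer design points along which $w$ is monotone. The algorithms commute with reflection of the design, so we may assume that $w_{s_j}$ is nonincreasing.

Take $\ell_j=q^{j-m-1}$ in the primal case and $\ell_j=q^{-j}$ in the dual case. Place supports at $x_{s_j}\pm\ell_j$. Where (L3) requires an odd number, place another support midway between the two switches.

The points $x_{s_j}\pm\ell_j/2$ belong to the design. So do the midpoints and quarter points between consecutive switches. This gives (L2), and Lemma 4(a) applies with $b=n$.

(c) Use the layout of Lemma 4(b), with $L_1=2$ and $R_m=n-1$. Consecutive elements of $P\cup\Sigma$ are an even distance apart, so (L2) holds. There are $m+3$ supports, and $n=O(10^{6m})$. By Lemma 6, all knots of the solution lie in $P\cup\Sigma$. □

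REMARK. In (a), the design is rational and has bit length polynomial in $m$. Every coefficient in the expansions of Lemmas 5 and 6 is obtained by solving rational linear systems of polynomial size. By Cramer's rule, one can take $\tau=2^{-\mathrm{poly}(m)}$, so the examples can be chosen with polynomial bit length. Part (a) also excludes any bound polynomial in $n$ and $\log\Lambda$. Part (c) excludes any bound polynomial in $k$ and $\log n$ for the standard primal algorithm on equally spaced points.

Wolfe's algorithm [18] finds the point of least norm in a polytope, starting from the vertex of least norm. Under the linear optimization rule, each major cycle inserts a vertex having least inner product with the current point. The minor cycles move towards the least norm point of the affine hull of the chosen vertices, and delete a vertex when its barycentric coordinate vanishes.

COROLLARY. *For every $m\geqslant6$ there is a simplex of dimension $4m+5$ on which Wolfe's algorithm with the linear optimization rule makes at least $\mathrm{Fib}_{m-3}$ major cycles.*

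*Proof.* Take a primal example from Theorem 2(a). Put $E=D^\top M^{-1}$ and $y'=EDy$. Up to a constant, $f(u)=\frac12\|Eu-y'\|^2$.

Consider the simplex with vertices $-y'$ and $\omega E\mathbf 1_t-y'$, $t\in I$. The point $Eu-y'$ has barycentric coordinates $1-\sum_tu_t/\omega$ and $u_t/\omega$. For large $\omega$, the vertex $-y'$ has least norm, and its coordinate is positive at every $u^F$. It is therefore the initial vertex and is never deleted.

The inner product of the current point with vertex $t$ is $\omega g_t(u)$ plus a term independent of $t$. Thus Wolfe's algorithm makes the same insertions, moves and deletions as the primal algorithm with $w_t=1$. □

**Conclusion.** On equally spaced points, the exact polynomial active set algorithm sought in [8] exists: the classical primal and dual algorithms both qualify. Their polynomiality depends on the design. On irregular designs both can take superpolynomially many iterations under every fixed scaling of the constraints. We do not claim that the exponents in Theorem 1 are sharp. Theorem 2 does not cover scale factors that change with the active set, such as the steepest edge rule, or the different update rules of [6, 7].
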